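# Decomposing Tree Growth: Gini and Entropy Splitting Boost at a Polynomial Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down decision tree learners repeatedly make the split that most reduces an impurity. Kearns and Mansour showed that these learners are boosting algorithms. With weak-learning advantage $\gamma$, their bound on the number of splits needed to reach error $\varepsilon$ is exponential in $1/\varepsilon^2$ for the Gini index, quasi-polynomial for entropy, and polynomial for a square-root criterion. We prove that, with binary tests, all three rates are polynomial, and we determine the exponents. The best possible exponent is $\kappa_*(\gamma)=\ln 4/\ln\frac1{1-4\gamma^2}$, and the square-root criterion attains it. As $\gamma\to0$, the worst-case exponent is $\kappa_*+\frac49\ln^22+o(1)$ for entropy and $\kappa_*+4\ln^22+o(1)$ for Gini. The proof treats the gain of a split as a grouping term and compares these terms for two proper losses along the same filtration. With three-way tests, Gini and entropy are superpolynomial in the worst case.

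## 1. Introduction

A decision tree that reports the class probability in each leaf is a calibrated predictor. Growing the tree refines the information on which this predictor depends. The impurities behind CART and C4.5 (Breiman et al., 1984; Quinlan, 1993) are the generalized entropies of the Brier score and the log-loss, so each greedy split recovers as much grouping loss as a single test can.

Suppose that a test slightly better than random guessing is always available. How many greedy splits are then needed to reach error $\varepsilon$? The classical bounds suggest that the answer depends strongly on the loss, and that the two losses used in practice are much worse than the square-root criterion.

We show that the choice among these losses changes the worst-case tree size only by a bounded power of $1/\varepsilon$. The method is to grow the filtration with one loss and measure it with another.

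### 1.1 Setup and notation

An *instance* consists of a random variable $X$ on a finite set $\mathcal X$, a label $Y=f(X)\in\{0,1\}$, and a class $\mathcal H$ of tests $h:\mathcal X\to\{0,1\}$. For $\gamma\in(0,\frac12)$, it is a *$\gamma$-instance* if it satisfies the weak hypothesis assumption:

$$\text{for every distribution }\nu\text{ on }\mathcal X\text{ there is }h\in\mathcal H\text{ with }\nu(h=f)\ge\tfrac12+\gamma .$$

An *impurity* is a continuous function $G$ on $[0,1]$ with $G(0)=G(1)=0$ that is $C^2$ on $(0,1)$ with $G''<0$. It is the generalized entropy of a strictly proper loss, with divergence

$$d_G(q,q')=G(q)+G'(q)(q'-q)-G(q')\ge0$$

and the convention $d_G(0,0)=d_G(1,1)=0$.

For a leaf $L$ of a tree, let $p_L^+=\mathbb P(X\in L,Y=1)$, $p_L^-=\mathbb P(X\in L,Y=0)$ and $q_L=p_L^+/(p_L^++p_L^-)$. Leaves of probability zero are ignored. The risk and the error of the tree are

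$$R=\sum_L(p_L^++p_L^-)\,G(q_L),\qquad \mathrm{err}=\sum_L\min(p_L^+,p_L^-).$$

The *gain* of splitting a leaf by a test is the resulting decrease in $R$. The *greedy algorithm* starts from a single leaf and repeatedly chooses the leaf and test of largest gain. We study two quantities.

- $T_G(\varepsilon,\gamma)$ is the number of greedy splits needed to reach $\mathrm{err}\le\varepsilon$, in the worst case over $\gamma$-instances and tie-breaking rules.
- $T_{\rm opt}(\varepsilon,\gamma)$ is the smallest number of splits in any tree over $\mathcal H$ with $\mathrm{err}\le\varepsilon$, in the worst case over $\gamma$-instances.

Throughout, $\varepsilon\in(0,\frac12)$ and

$$\lambda=2\gamma,\qquad \kappa_*=\kappa_*(\gamma)=\frac{\ln4}{\ln\frac{1}{1-\lambda^2}}\le\frac{\ln 2}{2\gamma^2}.$$

### 1.2 Related work

The model is due to Kearns and Mansour (1999), whose bounds appear in the table below. They also observed that a bound of the form $(1/\varepsilon)^{O(1/\gamma^2)}$ is the best one can expect from a tree. Our lower bounds build on the standard example for this fact, in which the features are independent noisy copies of the label.

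Their analysis leaves open whether Gini and entropy actually need superpolynomially many splits. Later work compared the criteria experimentally (Dietterich et al., 1996) and extended the analysis to multi-way splits and branching programs (Mansour and McAllester, 1999, 2002), to multi-class labels (Takimoto and Maruoka, 2003), and to adversarial noise (Blanc et al., 2022). To our knowledge, neither a polynomial upper bound nor a superpolynomial lower bound has been proved for either criterion in the original model.

Our starting point is the information-level view of Charpentier and Fernandes Machado (2026). They decompose an arbitrary proper loss along nested $\sigma$-algebras and interpret boosting as refinement along a filtration. They do not study rates or tree size.

Several other ingredients are classical. These are the representation of a proper loss by its curvature (Schervish, 1989; Buja et al., 2005), the minimax form of weak learning (Freund and Schapire, 1996), and the change of measure of Chernoff (1952). The quantity $Z$ below is the one used by Kearns and Mansour and by Schapire and Singer (1999). Drummond and Holte (2000) studied the insensitivity of the corresponding criterion to class proportions. Fractional powers of such Bhattacharyya parameters also serve as potentials in polar coding (Hassani et al., 2014).

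### 1.3 Contributions and organization

**Contributions.**

- **Polynomial rates.** Every impurity satisfying a regularity condition, including Gini and entropy, has $T_G\le C\gamma^{-2}\varepsilon^{-\kappa_*-C}$.
- **Sharp exponents.** We prove matching upper and lower bounds on the exponent of $1/\varepsilon$.
- **Role of the hypotheses.** Polynomial rates fail for three-way tests, and for some strictly proper losses that are not regular.

| $G(q)$ | Kearns–Mansour bound on $T_G$ | Exponent of $1/\varepsilon$ proved here |
|---|---|---|
| $q(1-q)$ | $\exp O(\gamma^{-2}\varepsilon^{-2})$ | $\kappa_*+4\ln^22+o(1)$ |
| Shannon entropy | $(1/\varepsilon)^{O(\gamma^{-2}\log(1/\varepsilon))}$ | $\kappa_*+\frac49\ln^22+o(1)$ |
| $\sqrt{q(1-q)}$ | $(1/\varepsilon)^{O(\gamma^{-2})}$ | exactly $\kappa_*$ |

The $o(1)$ terms tend to zero with $\gamma$.

**Organization.** Section 2 expresses the gains of all impurities in common coordinates. Section 3 derives an invariant of greedy growth. Section 4 states the rates, and Section 5 gives two counterexamples. All proofs are in Appendix A.

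## 2. Decompositions

### 2.1 Gains as grouping terms

Write $Q_{\mathcal A}=\mathbb P(Y=1\mid\mathcal A)$. For $\mathcal A\subseteq\mathcal B$, the chain decomposition (Charpentier and Fernandes Machado, 2026, Theorem 2.2), applied to the predictor $Q_{\mathcal A}$, reads

$$\mathbb E\,G(Q_{\mathcal A})=\mathbb E\,d_G(Q_{\mathcal A},Q_{\mathcal B})+\mathbb E\,G(Q_{\mathcal B}).\tag{1}$$

Let $\mathcal F_t$ be generated by the leaves after $t$ splits, and let $R_t$ and $\mathrm{err}_t$ be the corresponding risk and error. The gain of the next split is the grouping term

$$\Delta_t=\mathbb E\,d_G(Q_{\mathcal F_t},Q_{\mathcal F_{t+1}})=R_t-R_{t+1}.$$

In particular, $\sum_t\Delta_t\le\max G$.

### 2.2 Common coordinates for all losses

Call a leaf *impure* if $p^+p^->0$. For such a leaf, set

$$Z=\sqrt{p^+p^-},\qquad z=\tfrac12\ln(p^+/p^-).$$

Its error is $Ze^{-|z|}$, and $\sqrt{q(1-q)}=1/(2\cosh z)$. Pure leaves have $Z=0$.

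Let a test equal $1$ with probability $\alpha$ on the positive part of the leaf and with probability $\beta$ on the negative part. If $\alpha=\beta$, its gain is zero. Otherwise, relabel its outcomes so that $\alpha>\beta$ and define its *type* $(a,b)\in(0,1]^2$ by

$$a=\frac{\alpha-\beta}{\alpha+\beta},\qquad b=\frac{\alpha-\beta}{2-\alpha-\beta}.$$

Put $A=\operatorname{artanh}a$ and $B=\operatorname{artanh}b$. The two children have coordinates $(m_+Z,\,z+A)$ and $(m_-Z,\,z-B)$, where

$$m_+=\sqrt{\alpha\beta}=\frac{b\sqrt{1-a^2}}{a+b},\qquad m_-=\sqrt{(1-\alpha)(1-\beta)}=\frac{a\sqrt{1-b^2}}{a+b}.$$

Finally, define the *relative curvature* of $G$ by

$$\omega(z)=-4\,\big(q(1-q)\big)^{3/2}G''(q),\qquad q=\frac{e^z}{2\cosh z}.$$

The square-root criterion has $\omega\equiv1$.

**Lemma 2.1 (Gain of a binary split).** *Let $(U_1,U_2)$ be uniform on the triangle $\{u_1,u_2\ge0,\ u_1+u_2\le1\}$. For a positive continuous function $r$, set*

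$$W_r(y)=\frac{r(\operatorname{artanh}y)}{(1-y^2)^{3/2}},\qquad \Gamma_r(a,b)=\frac{ab}2\,\mathbb E\,W_r(aU_1-bU_2).$$

*A split of type $(a,b)$ at a leaf $(Z,z)$ has gain $Z\,\omega(z)\,\Gamma_r(a,b)$, where $r(x)=\omega(z+x)/\omega(z)$. In particular, $\Gamma_1(a,b)=1-m_+-m_-$.*

Weak learning supplies the same benchmark for every loss.

**Lemma 2.2 (Weak learning dominates a symmetric coin).** *In a $\gamma$-instance, for every impurity and at every impure leaf, some $h\in\mathcal H$ has gain at least that of a split of type $(\lambda,\lambda)$.*

## 3. Regular losses and fragmentation

### 3.1 Regularity

**Definition 3.1 (Regular impurity).** An impurity is *$K$-regular* if $\ln\omega$ is $K$-Lipschitz on $\mathbb R$. We write $\mathcal R_K$ for the set of positive functions $r$ such that $r(0)=1$ and $\ln r$ is $K$-Lipschitz, and we put

$$c_K=\Big(\frac{2K\ln2}{3}\Big)^2 .$$

**Example 3.2 (The symmetric Beta family).** For $K\ge0$, let $G_K$ be the impurity with $G_K''\propto-(q(1-q))^{(K-3)/2}$. Then $\omega(z)\propto\cosh^{-K}z$, so $G_K$ is $K$-regular. Up to scaling, which does not affect the algorithm, $G_0$ is the square-root criterion, $G_1$ is Shannon entropy, and $G_3$ is the Gini index.

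### 3.2 An invariant of greedy growth

A split preferred by Gini or entropy may barely reduce $\sum_LZ_L$. However, such a split is very unbalanced, so it does little to spread the error over more leaves. The next inequality accounts for both effects.

**Proposition 3.3 (Gain controls fragmentation).** *Let $K\ge0$ and $c>c_K$. Set*

$$\kappa=\kappa_*+c,\qquad \rho=\frac{\kappa}{1+\kappa},\qquad \eta=1-\rho .$$

*There is $\lambda_0=\lambda_0(K,c)>0$ such that, for all $\lambda\le\lambda_0$, $r\in\mathcal R_K$ and $(a,b)\in(0,1]^2$,*

$$\Gamma_r(a,b)\ge\Gamma_r(\lambda,\lambda)\quad\Longrightarrow\quad m_+^\rho+m_-^\rho\le1 .$$

**Corollary 3.4 (Kraft-type invariant).** *With these parameters, every tree produced by the greedy algorithm for a $K$-regular impurity on a $\gamma$-instance, up to the time its error vanishes, satisfies $\sum_LZ_L^\rho\le1$.*

The classical analysis uses the fact that some leaf carries a fraction $1/(t+1)$ of the error. This guarantee weakens as the tree grows. Corollary 3.4 instead gives a leaf with error at least $\mathrm{err}_t^{\,1+\kappa}$, regardless of $t$.

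## 4. Boosting rates

### 4.1 Polynomial rates

**Theorem 4.1 (Regular impurities boost polynomially).** *Let $G$ be $K$-regular for some $K$. There is a constant $C=C(G)$ such that, for all $\varepsilon,\gamma\in(0,\frac12)$,*

$$T_G(\varepsilon,\gamma)\le C\,\gamma^{-2}\,\varepsilon^{-\kappa_*(\gamma)-C}.$$

*In particular, the Gini and entropy criteria reach error $\varepsilon$ within $(1/\varepsilon)^{O(1/\gamma^2)}$ splits.*

### 4.2 Sharp exponents

The term $\kappa_*$ is unavoidable for any method that outputs a tree.

**Theorem 4.2 (The optimal exponent).** *For every fixed $\gamma\in(0,\frac12)$, as $\varepsilon\to0$,*

$$\varepsilon^{-\kappa_*+o(1)}\le T_{\rm opt}(\varepsilon,\gamma)\le T_{G_0}(\varepsilon,\gamma)\le C_\gamma\,\varepsilon^{-\kappa_*}.$$

The other members of the Beta family pay an explicit additional power.

**Theorem 4.3 (The price of the loss).** *Fix $K>0$. As $\gamma\to0$, both*

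$$\liminf_{\varepsilon\to0}\frac{\ln T_{G_K}(\varepsilon,\gamma)}{\ln(1/\varepsilon)}\qquad\text{and}\qquad\limsup_{\varepsilon\to0}\frac{\ln T_{G_K}(\varepsilon,\gamma)}{\ln(1/\varepsilon)}$$

*equal $\kappa_*(\gamma)+c_K+o(1)$.*

For small $\gamma$, the ranking suggested by Kearns and Mansour is therefore correct and strict: the square-root criterion is best, followed by entropy and then Gini. The excess exponents are $c_1\approx0.21$ and $c_3\approx1.92$, while the common term $\kappa_*$ grows like $\ln2/(2\gamma^2)$.

## 5. Illustrations

### 5.1 Three-way tests

Suppose that $\mathcal H$ may also contain three-valued tests, that its binary tests still satisfy the weak hypothesis assumption, and that the algorithm still maximizes the gain.

**Proposition 5.1 (Three-way tests destroy polynomial rates).** *There is an absolute constant $c>0$ such that, for $\gamma\le\frac18$ and $\varepsilon\le\frac1{100}$, the worst-case number $t$ of greedy splits satisfies*

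$$t+1\ge\exp\frac{c}{\gamma^2\varepsilon}\quad\text{for Gini},\qquad t+1\ge\exp\frac{c\ln^2(1/\varepsilon)}{\gamma^2}\quad\text{for entropy}.$$

The second bound has the same form as the Kearns–Mansour upper bound. Lemma 2.2 still holds in this setting, and the tree still has $O(t)$ leaves. No argument based only on those two facts can therefore prove Theorem 4.1.

### 5.2 A flat loss

**Proposition 5.2 (Strict propriety is not enough).** *Let $G''(q)=-\exp\big(-\frac1{q(1-q)}\big)$ and $\gamma<\frac1{10}$. With binary tests only, $T_G(\varepsilon,\gamma)\ge\frac18e^{1/(13\varepsilon)}$ for all sufficiently small $\varepsilon$.*

## 6. Discussion and conclusion

**Implications for practice.** For binary trees, weak learning gives much less reason to replace Gini or entropy than the classical bounds suggest. For multi-way tests scored by unnormalized gain, a small informative branch can hide a large useless split, and the cost can be superpolynomial.

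**Limitations.** The results are worst-case statements about exact gains under a fixed distribution, which may be the empirical distribution of a sample. They do not address generalization, pruning, or the gain-ratio normalization of C4.5. The threshold $\lambda_0$, and hence the constant in Theorem 4.1, is not explicit.

**Outlook.** Theorem 4.3 determines the Gini and entropy exponents up to an error that vanishes with $\gamma$. Their exact values at a fixed $\gamma$ remain open, as does a characterization of all impurities with polynomial rates.

**Conclusion.** With binary tests, greedy refinement under any regular proper loss boosts at a polynomial rate, with the optimal leading exponent.

## Appendix A. Proofs

Write $\Psi(p^+,p^-)=(p^++p^-)\,G\big(p^+/(p^++p^-)\big)$, with $\Psi(0,0)=0$. This function is continuous and homogeneous of degree one.

### A.1 Proof of Lemma 2.1

Let $\varphi(y)=\Psi\big(p^+(1+y),\,p^-(1-y)\big)$. The definition of the type gives

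$$(\alpha,\beta)=\frac b{a+b}(1+a,\,1-a),\qquad(1-\alpha,\,1-\beta)=\frac a{a+b}(1-b,\,1+b).$$

By homogeneity, the gain is

$$\varphi(0)-\frac{b\,\varphi(a)+a\,\varphi(-b)}{a+b}.$$

Put $M=p^+(1+y)+p^-(1-y)$ and $q_y=p^+(1+y)/M$. Differentiating twice gives $\varphi''(y)=4Z^4G''(q_y)/M^3$. We have $q_y(1-q_y)=Z^2(1-y^2)/M^2$, and the half log-odds of $q_y$ is $z+\operatorname{artanh}y$. Hence

$$-\varphi''(y)=Z\,\omega(z)\,W_r(y).$$

By Taylor's formula at $0$, the gain is the integral of $-\varphi''$ against the tent function on $[-b,a]$ whose peak is at $0$ and has height $ab/(a+b)$. The cases $a=1$ and $b=1$ follow by monotone convergence. The tent has area $ab/2$, and after normalization it is the density of $aU_1-bU_2$. This proves the formula.

For $G(q)=\sqrt{q(1-q)}$ we have $\Psi=Z$ and $\omega\equiv1$, which gives $\Gamma_1=1-m_+-m_-$. ∎

We record two immediate consequences. For $r\in\mathcal R_K$ and $a,b<1$,

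$$\Gamma_1(a,b)\ge\frac{ab}2,\qquad e^{-K\max(A,B)}\le\frac{\Gamma_r(a,b)}{\Gamma_1(a,b)}\le e^{K\max(A,B)}.\tag{2}$$

Therefore, if $\lambda$ is small in terms of $K$, or if $K=0$,

$$\Gamma_r(\lambda,\lambda)\ge\lambda^2/4=\gamma^2.\tag{3}$$

### A.2 Proof of Lemma 2.2

Work conditionally on the leaf. Let $\alpha_h=\mathbb P(h=1\mid Y=1)$ and $\beta_h=\mathbb P(h=1\mid Y=0)$. Applying weak learning to mixtures of the two class-conditional laws gives

$$\min_{x\in[0,1]}\ \max_{h\in\mathcal H}\ \big[x\alpha_h+(1-x)(1-\beta_h)\big]\ge\tfrac12+\gamma .$$

By the minimax theorem, there is a random test $I$, independent of $X$, with $\bar\alpha=\mathbb E\alpha_I\ge\frac12+\gamma$ and $\bar\beta=\mathbb E\beta_I\le\frac12-\gamma$.

Let $\psi$ be the affine map with $\psi(\bar\alpha)=\frac12+\gamma$ and $\psi(\bar\beta)=\frac12-\gamma$. Its slope lies in $(0,1]$, so $\psi(0)\ge0$ and $\psi(1)\le1$. With an independent uniform variable $U$, define

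$$\zeta=\mathbf 1\{U\le\psi(I(X))\}.$$

Then $\zeta$ has type $(\lambda,\lambda)$. Apply (1) to $\sigma(\zeta)\subseteq\sigma(I,I(X),U)$. It shows that the expected gain of $I$ equals the gain of $\zeta$ plus a nonnegative grouping term. Some test has at least the expected gain. ∎

### A.3 Proof of Proposition 3.3

Exchanging $a$ with $b$ and replacing $r(x)$ by $r(-x)$ preserves the statement, so we assume $a\ge b$. If $a=1$, then $m_+=0$ and the conclusion holds. Assume therefore that $a<1$.

As $\lambda\to0$, we have $\kappa\sim\kappa_*\sim2\ln2/\lambda^2$ and $\eta=O(\lambda^2)$. We take $\lambda$ small enough that (3) holds, $\rho\ge\frac12$, $K\eta\le\frac14$ and $(8/\lambda^2)^\eta\le2$.

**Step 1: the conclusion holds when $A\ge12$.** Since $m_+\ge\beta$ and $m_-\ge1-\alpha$,

$$\Gamma_1(a,b)\le\alpha-\beta=\frac{2ab}{a+b}\le2b .$$

The hypothesis, (2) and (3) then give $b\ge\lambda^2e^{-KA}/8$. Using $m_+\le b/\sinh A$ and $\sinh A\ge e^A/4\ge 1$, we obtain

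$$m_+^\rho\le b\cdot b^{-\eta}(\sinh A)^{-1/2}\le b\cdot2e^{A/4}\cdot2e^{-A/2}\le4e^{-3}b\le b/4 .$$

Also $m_-\le a/(a+b)\le1/(1+b)$, so $m_-^\rho\le(1+b)^{-1/2}\le1-b/4$. The two bounds add up to $1$.

**Step 2: counterexamples are close to the symmetric coin.** Suppose the proposition is false. Then there is a sequence of counterexamples $(\lambda,r,a,b)$ with $\lambda\to0$ and $A<12$. All asymptotics below are along this sequence. Define

$$\Lambda=-\ln(m_++m_-)=-\ln\big(1-\Gamma_1(a,b)\big),\qquad v=\tfrac12\ln\frac ab,\qquad s=\ln\frac{ab}{\lambda^2},$$

$$w=\tfrac12\ln\frac{m_-}{m_+}=v+\tfrac14\ln\frac{1-b^2}{1-a^2}\ \ge\ v\ \ge\ 0 .$$

Let

$$D(x)=\int_0^xy\operatorname{sech}^2y\,dy=x\tanh x-\ln\cosh x .$$

This function increases from $0$ to $\ln2$ on $[0,\infty)$, and $D(x)\sim x^2/2$ as $x\to0$.

Since $m_\mp=e^{-\Lambda\pm w}/(2\cosh w)$,

$$\ln(m_+^\rho+m_-^\rho)=-\rho\Lambda+\eta\ln2-\big[\rho\ln\cosh w-\ln\cosh\rho w\big].$$

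The bracket vanishes at $w=0$, and its derivative is $\rho(\tanh w-\tanh\rho w)\ge\rho\eta\,w\operatorname{sech}^2w$. It is therefore at least $\rho\eta D(w)\ge\rho\eta D(v)$. Dividing by $\eta$, we see that every counterexample satisfies

$$\kappa\Lambda+\rho D(v)<\ln2.\tag{4}$$

By the hypothesis, (2) and (3), we have $\Lambda\ge\Gamma_1(a,b)\ge e^{-12K}\lambda^2/4$. So $\kappa\Lambda$ is bounded away from zero. Since $\rho\to1$, (4) shows that $v$ is bounded.

Next, $\Lambda\ge ab/2$ and (4) give $ab=O(\lambda^2)$. Hence $a=\sqrt{ab}\,e^v=O(\lambda)$, and $W_r=1+O(\lambda)$ on $[-b,a]$ and on $[-\lambda,\lambda]$. The hypothesis now yields $ab\ge(1-o(1))\lambda^2$.

Finally, $\kappa\Lambda\ge(1-o(1))(ab/\lambda^2)\ln2$. Together with (4), this forces $s\to0$ and $v\to0$.

**Step 3: second-order comparison.** Let $V=aU_1-bU_2$ and $V_0=\lambda(U_1-U_2)$. Since $a=\lambda e^{s/2+v}$, $b=\lambda e^{s/2-v}$ and $\mathbb EU_i=\frac13$,

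$$\mathbb E|V-V_0|\le\frac{|a-\lambda|+|b-\lambda|}3\le(1+o(1))\,\frac{\lambda(2v+|s|)}3.\tag{5}$$

On $[-2\lambda,2\lambda]$, the function $W_r$ equals $1+O(\lambda)$ and is $(K+O(\lambda))$-Lipschitz, uniformly over $r\in\mathcal R_K$. Hence

$$0\le\ln\frac{\Gamma_r(a,b)}{\Gamma_r(\lambda,\lambda)}\le s+(K+o(1))\,\frac{\lambda(2v+|s|)}3 .$$

Treating the cases $s\ge0$ and $s<0$ separately gives

$$s\ge-\big(\tfrac{2K}3+o(1)\big)\lambda v.\tag{6}$$

The function $W_1$ is $O(\lambda)$-Lipschitz on the same interval. By (5), $\ln\big(\Gamma_1(a,b)/\Gamma_1(\lambda,\lambda)\big)=s+o(\lambda^2)$. Let $\Lambda_0=-\frac12\ln(1-\lambda^2)$ be the value of $\Lambda$ at $(\lambda,\lambda)$. We have $\ln(\Lambda/\Gamma_1)=\Gamma_1/2+O(\lambda^4)$ at both points, and $\Gamma_1(a,b)-\Gamma_1(\lambda,\lambda)=o(\lambda^2)$. Therefore

$$\ln(\Lambda/\Lambda_0)=s+o(\lambda^2).\tag{7}$$

Estimates (5) and (7) use only that $\lambda,s,v\to0$.

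Because $\kappa_*\Lambda_0=\ln2$, inequality (4) implies

$$\ln\frac{\kappa}{\kappa_*}+\ln\frac\Lambda{\Lambda_0}<-\frac{\rho D(v)}{\ln2}.$$

Here $\ln(\kappa/\kappa_*)=(c+o(1))\lambda^2/(2\ln2)$. Multiplying by $2\ln2$ and using (6) and (7), we obtain

$$c\lambda^2-2\sqrt{c_K}\,\lambda v+v^2\le o(\lambda^2+v^2).$$

The quadratic form on the left is positive definite because $c>c_K$. This is a contradiction. ∎

### A.4 Proof of Corollary 3.4

At the root, $Z\le\frac12$. While the error is positive, Lemma 2.2 provides a split of positive gain. The algorithm therefore splits an impure leaf, using a test of maximal gain at that leaf. By Lemmas 2.1 and 2.2, its type satisfies $\Gamma_r(a,b)\ge\Gamma_r(\lambda,\lambda)$, where $r\in\mathcal R_K$. By Proposition 3.3, the split does not increase $\sum_LZ_L^\rho$. ∎

### A.5 Proof of Theorem 4.1

Take $c=c_K+1$. Choose $\gamma_0$ so that, for $\gamma\le\gamma_0$, Corollary 3.4 and (3) hold and $K\eta\le1$.

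Suppose $\gamma\le\gamma_0$. The algorithm maximizes the gain over all leaves, so Lemmas 2.1 and 2.2 give $\Delta_t\ge\gamma^2Z_L\,\omega(z_L)$ for every impure leaf $L$. Writing $Z_L=Z_L^\rho Z_L^\eta$ and using Corollary 3.4, we obtain, for every function $g\ge0$,

$$\sum_{L\text{ impure}}Z_L\,g(z_L)\le\Big(\frac{\Delta_t}{\gamma^2}\Big)^{\eta}\ \sup_z\frac{g(z)}{\omega(z)^\eta}.\tag{8}$$

Take $g(z)=e^{-|z|}$. Since $\omega(z)\ge\omega(0)e^{-K|z|}$ and $K\eta\le1$,

$$\mathrm{err}_t\le\Big(\frac{\Delta_t}{\gamma^2\omega(0)}\Big)^\eta .$$

As $1/\eta=1+\kappa$, every split made while $\mathrm{err}_t>\varepsilon$ gains at least $\gamma^2\omega(0)\varepsilon^{1+\kappa}$. The gains sum to at most $\max G$, so

$$T_G(\varepsilon,\gamma)\le\frac{\max G}{\omega(0)}\,\gamma^{-2}\,\varepsilon^{-\kappa_*-c_K-2}.$$

If $\gamma>\gamma_0$, every $\gamma$-instance is a $\gamma_0$-instance. The bound for $\gamma_0$ then proves the claim after enlarging $C$. ∎

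### A.6 Two lemmas for the lower bounds

An *independent model* is specified by a prior for $Y$ and finitely many channels from $Y$ to finite alphabets. For each channel it contains $N$ features. All features are conditionally independent given $Y$, and the tests are the features. We always include the symmetric channel of type $(\lambda',\lambda')$ for some $\lambda'\in(2\gamma,1)$. A feature not yet used on the path to a leaf has the same channel at that leaf as at the root.

In such a model, $Y$ is not a function of the features. The next lemma converts it into an instance.

**Lemma A.1 (Realization).** *Fix an impurity, the prior and channels of an independent model, an integer $t$, and $\delta>0$. For large $N$, there is a $\gamma$-instance on the same features with the following properties.*

1. *The errors of any tree in the model and in the instance differ by at most $\delta$.*
2. *The first $t$ greedy splits in the instance form a valid greedy run in the model.*

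*Proof.* Condition on the event $E$ that at least $(\frac12+\gamma)N$ of the symmetric features equal $Y$. Let $\mathcal X$ be the support of the feature vector under the conditioned law. On $\mathcal X$, the label is the majority of the symmetric features. At every point of $\mathcal X$, a fraction at least $\frac12+\gamma$ of these features is correct. Averaging over them proves the weak hypothesis assumption for every distribution on $\mathcal X$.

Since $\lambda'>2\gamma$, we have $\mathbb P(E)\to1$. The total variation distance between the two laws therefore tends to zero, which proves (1).

By uniform continuity of $\Psi$, the gains under the two laws differ by $o(1)$, uniformly over all splits. In the model, the gains of splits at depth at most $t$ lie in a finite set that does not depend on $N$. For large $N$, every strict inequality between them is thus preserved. This proves (2). ∎

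For a type $(a,b)\in(0,1)^2$, set

$$\mu_+=\frac B{A+B},\qquad\mu_-=\frac A{A+B},\qquad S=-\sum_\pm\mu_\pm\ln\mu_\pm,\qquad J=\sum_\pm\mu_\pm\ln\frac{\mu_\pm}{m_\pm}.$$

The types $(a,b)$ and $(b,a)$ have the same $S$ and $J$. Moreover,

$$J=\Lambda+\mathrm{KL}\Big(\mu\,\Big\|\,\frac{m}{m_++m_-}\Big)>0.\tag{9}$$

**Lemma A.2 (Error of a small tree).** *Consider an independent model with uniform prior and binary channels whose types lie in $(0,1)^2$. Fix $z_0\ge0$ and a type $(a,b)\in(0,1)^2$. Suppose a tree has at most $t$ splits, never repeats a feature along a path, and uses type $(a,b)$ or $(b,a)$ at every internal node with $|z|>z_0$. Then*

$$\mathrm{err}\ge t^{-J/S-o(1)}\qquad(t\to\infty),$$

*uniformly over such trees and over $N$.*

*Proof.* Walk down from the root. At a split that changes $z$ by $+A'$ or $-B'$, choose these moves with probabilities $B'/(A'+B')$ and $A'/(A'+B')$ respectively. After reaching a leaf, continue indefinitely with fictitious splits of type $(a,b)$. Let $(Z_j,z_j)$ be the coordinates after $j$ steps, and let $\pi_j$ be the probability of the path taken so far. To avoid confusion with the threshold, call a step *central* if it starts from a node with $|z|\le z_0$.

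The process $(z_j)$ is a martingale started at $0$. The absolute values of its increments are bounded above and bounded away from zero. The function $\sqrt{1+z^2}$ is convex, and its conditional expected increment is bounded below by a positive constant at central steps. Since $\mathbb E\sqrt{1+z_n^2}=O(\sqrt n)$, the expected number of central steps among the first $n$ is $O(\sqrt n)$.

The increments of $\ln\pi_j$ and $\ln(Z_j/\pi_j)$ are bounded. At non-central steps, their conditional means are $-S$ and $-J$. By Doob's maximal inequality and Markov's inequality, with probability $1-o(1)$ as $n\to\infty$,

$$|z_j|+|\ln\pi_j+jS|+|\ln(Z_j/\pi_j)+jJ|\le n^{2/3}\qquad\text{for all }j\le n.\tag{10}$$

Fix $\xi>0$ and take $n=\lceil(1+\xi)\ln(t+1)/S\rceil$. The tree has at most $t+1$ nodes at depth $n$. The probability that (10) holds and the walk reaches one of them is at most $(t+1)e^{-nS+n^{2/3}}=o(1)$.

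Thus, with probability $1-o(1)$, the walk reaches a leaf at some depth $j<n$ and (10) holds. Such a leaf has error

$$Z_je^{-|z_j|}\ge\pi_j\,e^{-nJ-n^{2/3}}.$$

Summing over these leaves gives $\mathrm{err}\ge(1-o(1))e^{-nJ-n^{2/3}}$. Since $\xi$ is arbitrary, the lemma follows. ∎

### A.7 Proof of Theorem 4.2

**Upper bound.** Take $G_0(q)=\sqrt{q(1-q)}$, and define $\rho$ and $\eta$ from $\kappa=\kappa_*$. By Lemmas 2.1 and 2.2, every greedy split satisfies $m_++m_-\le\sqrt{1-\lambda^2}$. By concavity,

$$m_+^\rho+m_-^\rho\le2^\eta(1-\lambda^2)^{\rho/2}=1 .$$

So the invariant of Corollary 3.4, and with it (8), holds for every $\gamma$.

Taking $g\equiv1$ in (8) gives $R_t\le(\Delta_t/\gamma^2)^\eta$. Hence, for some $c'>0$ independent of $t$ and of the instance,

$$R_{t+1}\le R_t-c'R_t^{1+\kappa}.\tag{11}$$

While $R_{t+1}>0$, this implies $R_{t+1}^{-\kappa}\ge R_t^{-\kappa}+c'\kappa$. Therefore $R_t\le(c'\kappa t)^{-1/\kappa}$. For any impurity, concavity gives $\mathrm{err}_t\le R_t/(2G(\frac12))$. It follows that $T_{G_0}\le C_\gamma\varepsilon^{-\kappa_*}$. The inequality $T_{\rm opt}\le T_{G_0}$ holds by definition.

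**Lower bound.** Use the independent model with uniform prior and only the symmetric channel $(\lambda',\lambda')$. Here $S=\ln2$ and $J=-\frac12\ln(1-\lambda'^2)$, so $S/J=\kappa_*(\lambda'/2)$.

A split that repeats a feature can be deleted without changing the error. Lemma A.2 thus applies to every tree with at most $t$ splits. Apply Lemma A.1 with $\delta$ equal to half the resulting error bound. For each large $t$, we obtain a $\gamma$-instance in which all these trees have error at least $t^{-J/S-o(1)}$. Hence

$$\liminf_{\varepsilon\to0}\frac{\ln T_{\rm opt}(\varepsilon,\gamma)}{\ln(1/\varepsilon)}\ge\kappa_*(\lambda'/2).$$

Let $\lambda'\downarrow2\gamma$. ∎

### A.8 Proof of Theorem 4.3

**Upper bound.** Fix $c>c_K$ and let $\sigma=\min(K,1)/4$. We have

$$G_K(q)=\int_0^1\min\{q(1-x),\,x(1-q)\}\,\big(-G_K''(x)\big)\,dx .$$

The minimum is at most each of $q(1-q)$ and $x(1-x)$, and hence at most $(q(1-q))^{1/2+\sigma}(x(1-x))^{1/2-\sigma}$. Since $\sigma<K/2$, the resulting integral in $x$ converges. Thus $G_K(q)\le C(q(1-q))^{1/2+\sigma}$.

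The risk is $\sum_LZ_L\,g(z_L)$, where

$$g(z)=2\cosh z\cdot G_K(q)\le C\cosh^{-2\sigma}z .$$

For small $\gamma$, Corollary 3.4 and (3) hold and $K\eta\le2\sigma$. Then $g/\omega^\eta$ is bounded, so (8) gives (11) with $\kappa=\kappa_*+c$. As in A.7,

$$T_{G_K}(\varepsilon,\gamma)\le C_{\gamma,K,c}\,\varepsilon^{-\kappa_*-c}.$$

**Lower bound.** We construct a slightly unbalanced channel that $G_K$ prefers to the symmetric coin at nearly pure leaves, but that has a larger ratio $S/J$. Fix $\xi>0$ and set

$$v=\sqrt{c_K}\,\lambda,\qquad s=-\frac{2K}3\lambda v+\xi\lambda^2=\Big(\xi-\frac{c_K}{\ln2}\Big)\lambda^2,\qquad a=\lambda e^{s/2+v},\qquad b=\lambda e^{s/2-v}.$$

*The algorithm prefers this channel.* Let $r_\infty(x)=e^{Kx}$. On $[-2\lambda,2\lambda]$, the function $W_{r_\infty}(y)-Ky$ is $O(\lambda)$-Lipschitz. By (5), $\mathbb E|V-V_0|=O(\lambda^2)$. Also $\mathbb EV_0=0$ and $\mathbb EV=(a-b)/3=\frac23\lambda v+O(\lambda^4)$. Hence, for small $\lambda$,

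$$\ln\frac{\Gamma_{r_\infty}(a,b)}{\Gamma_{r_\infty}(\lambda,\lambda)}=s+\frac{2K}3\lambda v+O(\lambda^3)=\xi\lambda^2+O(\lambda^3)>0 .$$

Fix such a $\lambda$. As $z\to-\infty$, the ratio $\omega(z+x)/\omega(z)$ tends to $r_\infty(x)$, uniformly for bounded $x$. By continuity, there are $\lambda'>\lambda$ and $z_0$ such that type $(a,b)$ has strictly larger gain than type $(\lambda',\lambda')$ whenever $z<-z_0$. By symmetry, type $(b,a)$ has strictly larger gain than type $(\lambda',\lambda')$ whenever $z>z_0$.

Take the independent model with uniform prior and channels $(\lambda',\lambda')$, $(a,b)$ and $(b,a)$. When $N>t$, unused features of every channel are available at every leaf during the first $t$ splits. They have positive gain, while repeated features have zero gain. Every greedy run of $t$ splits therefore satisfies the hypotheses of Lemma A.2. By Lemma A.1,

$$\liminf_{\varepsilon\to0}\frac{\ln T_{G_K}(\varepsilon,\gamma)}{\ln(1/\varepsilon)}\ge\frac SJ .$$

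*The value of $S/J$.* Since $a^2-b^2=O(\lambda^3)$, both $\frac12\ln(\mu_-/\mu_+)$ and $\frac12\ln(m_-/m_+)$ equal $v+O(\lambda^3)$. It follows that

$$S=\ln2-D\big(v+O(\lambda^3)\big)=\ln2-\tfrac12v^2+o(\lambda^2),$$

and, by (9), $J=\Lambda+O(\lambda^6)$. Using (7) and $\kappa_*\Lambda_0=\ln2$,

$$\ln\frac{S/J}{\kappa_*}=-\frac{v^2}{2\ln2}-s+o(\lambda^2)=\Big(\frac{c_K}{2\ln2}-\xi+o(1)\Big)\lambda^2 .$$

Since $\kappa_*\lambda^2\to2\ln2$, we obtain $S/J=\kappa_*+c_K-2\xi\ln2+o(1)$. As $\xi>0$ and $c>c_K$ were arbitrary, the theorem follows. ∎

### A.9 Proof of Proposition 5.1

Use an independent model with prior $\mathbb P(Y=1)=q_0$, the symmetric channel with $\lambda'=3\gamma$, and one three-valued channel. This last channel outputs $*$ with probability $u$ if $Y=1$, and never if $Y=0$. When it does not output $*$, it outputs a fair bit. Choose

$$(q_0,u)=(2\varepsilon,\ 50\gamma^2q_0)\ \text{ for Gini},\qquad(q_0,u)=\Big(\sqrt\varepsilon,\ \frac{50\gamma^2}{\ln(1/q_0)}\Big)\ \text{ for entropy}.$$

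In both cases $u\le\frac12$ and $q_0\le\frac1{10}$.

Consider a leaf with posterior $0<q\le q_0$, and measure gains per unit mass. For Gini, a symmetric feature gains at most

$$\frac{4\lambda'^2}{1-\lambda'^2}\,q^2(1-q)^2\le42\gamma^2q^2(1-q)^2 .$$

For entropy, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives a gain of at most $42\gamma^2q(1-q)$.

By (1), a three-valued feature gains at least the contribution of its pure child, which is $qu\,d_G(q,1)$. This equals $qu(1-q)^2$ for Gini and $qu\ln(1/q)$ for entropy. In both cases it is strictly larger than the bound above. The two impure children again have posterior at most $q_0$. By induction, the algorithm uses only three-valued features.

After $t$ splits, the impure leaves are the $t+1$ leaves of a binary tree. If their depths are $j_L$, then $\sum_L2^{-j_L}=1$ and $\sum_Lj_L2^{-j_L}\le\log_2(t+1)$. By Jensen's inequality,

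$$\mathrm{err}_t=q_0\sum_L2^{-j_L}(1-u)^{j_L}\ge q_0(1-u)^{\log_2(t+1)}\ge q_0\,e^{-2u\log_2(t+1)} .$$

This exceeds $\varepsilon$ whenever $\log_2(t+1)<\ln(q_0/\varepsilon)/(2u)$. Substituting the two choices of $(q_0,u)$ and applying Lemma A.1 proves both bounds. ∎

### A.10 Proof of Proposition 5.2

Write $\phi=-G''$, which is increasing on $(0,\frac12]$. Use an independent model with prior $2\varepsilon$, the symmetric channel with $\lambda'=\frac15$, and a binary channel with $(\alpha,\beta)=(4u,u)$, where $u=e^{-1/(13\varepsilon)}$.

Let $\varepsilon$ be small, and consider a leaf with posterior $0<q\le2\varepsilon$. We use

$$d_G(q,q')=\int_q^{q'}(q'-x)\,\phi(x)\,dx .$$

A symmetric feature moves the posterior by at most $q/2$. Its gain per unit mass is therefore at most $q^2\phi(3q/2)/8$.

A feature of the second channel produces a child with relative mass at least $u$ and posterior in $[3q,\frac12]$. Its gain per unit mass is therefore at least $u\,q^2\phi(2q)/2$. Since

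$$\frac{\phi(3q/2)}{\phi(2q)}=\exp\Big(-\frac1{6q}+O(q)\Big)\le u,$$

the second channel is strictly preferred.

An answer $0$ from this channel lowers the posterior. By induction, the leaf on which every answer is $0$ is only ever split by the second channel. After $t$ splits, its error is at least $2\varepsilon(1-4u)^t$, which exceeds $\varepsilon$ for $t<1/(8u)$. Lemma A.1 transfers this bound to a $\gamma$-instance. ∎
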